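# Singular-Gain Attitude Filters on SO(3) under Fast Sampling: Noise Floors and Matrix Fisher Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several complementary attitude filters use a correction that grows like $(\pi-\theta)^{-\alpha}$ as the measured error angle $\theta$ approaches a half-turn. The stochastic filters of Hashim, Brown, and McIsaac have $\alpha=1$. This paper asks whether such a filter averages out the noise of the reconstructed attitude as the sampling period tends to zero. The noise is independent between samples and has a smooth positive density.

For a non-adaptive filter with an exact gyro and isotropic unimodal noise, the exact order of the steady-state error is determined. The error vanishes if and only if $\alpha<1$ under the explicit exponential update, and if and only if $\alpha\le2$ under exact integration between samples. Above these thresholds, the limit law is found for every matrix Fisher noise. The explicit filter has exactly the error law of one raw measurement. The exactly integrated filter raises the noise density to the power
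$$\nu=\frac{2\cos(\pi/(1+\alpha))}{2\cos(\pi/(1+\alpha))-1}.$$
Either property characterizes the matrix Fisher family.

For the gain of Hashim, Brown, and McIsaac, the explicit update leaves a noise floor. Under concentrated isotropic matrix Fisher noise with rare uniform outliers, the floor is asymptotic to $2-\sqrt2$ times the noise density at a half-turn. A positive floor is also proved for the explicit discretization of their two complete adaptive filters.

## I. Introduction

Estimating the orientation of a rigid body is a basic task in robotics and aerospace engineering. Two or more vector observations determine the attitude algebraically, for example through Wahba's problem [1] and its solution by singular value decomposition (SVD) [2]. Such a reconstruction inherits the noise of a single sample. A filter uses a gyro to combine many samples, and it is expected to improve as samples arrive faster.

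Filters of Kalman type combine samples by propagating a covariance [3], and Bayesian filters can propagate a matrix Fisher density instead [4]. Nonlinear complementary filters on $\mathbb{SO}(3)$ are simpler [5]. Their traditional correction vanishes at a half-turn, which slows convergence from large errors. State-dependent gains were therefore studied in [6], [7]. Hashim, Brown, and McIsaac [8] proposed two stochastic filters whose correction contains the Rodrigues error vector and is unbounded at a half-turn. Related filters and their discrete forms appear in [9].

The stability analyses in [8], [9] include gyro noise but treat the reconstructed attitude as exact. Its noise enters only the simulations. Berkane and Tayebi [7] analyze small attitude measurement errors for gains that have been made bounded. Stationary error laws of sampled invariant filters were studied in [10].

A sampled complementary filter is also a stochastic approximation scheme on a manifold. Under finite-variance and Lyapunov conditions, the stationary law of such a scheme collapses to a point as the step tends to zero [11]. Euclidean results for infinite variance, such as [12], [13], still require a finite mean. The correction in [8] has no finite mean under Gaussian vector noise.

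Two issues therefore arise: 1) rare samples near a half-turn may outweigh all the others; and 2) the outcome may depend on how the filter is integrated. This paper considers corrections of size $(\pi-\theta)^{-\alpha}$ and independent reconstruction noise with a smooth positive density. It compares a left-point update, as in Ito's integral, with exact integration under piecewise constant noise, as in the Wong–Zakai approximation of Stratonovich's integral [14]. For non-adaptive filters with an exact gyro, it obtains

1. the order of the steady-state error under isotropic unimodal noise, with thresholds $\alpha=1$ and $\alpha=2$ for the two schemes (Theorem 1);
2. closed-form limit laws above the thresholds, valid exactly when the noise is matrix Fisher (Theorems 2 and 5); and
3. the sharp size of the left-point noise floor for the gain of [8], under concentrated isotropic matrix Fisher noise with rare uniform outliers (Theorem 3).

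Theorem 4 proves a floor for the left-point discretization of the complete adaptive filters of [8], allowing gyro bias and noise.

Section II fixes the notation. Section III formulates the sampled problem and proves three lemmas. Section IV contains the main results, Section V evaluates them in examples, and Section VI concludes.

## II. Mathematical Notation

For $z\in\mathbb R^3$, let $[z]_\times$ be the matrix of the cross product with $z$, and let $\mathbf{vex}$ be the inverse map. For a unit vector $u$, put $\mathcal R(\theta,u)=\exp(\theta[u]_\times)$. The normalized Euclidean distance, the anti-symmetric part and the Rodrigues vector of $R=\mathcal R(\theta,u)$ are
$$
\begin{aligned}
\|R\|_I&=\tfrac14\mathrm{Tr}\{\mathbf I_3-R\}=\sin^2(\theta/2),\\
\Upsilon_a(R)&=\tfrac12\mathbf{vex}(R-R^\top)=u\sin\theta,\qquad \rho(R)=u\tan(\theta/2).
\end{aligned}\tag{1}
$$

Densities refer to the Haar probability measure. With $du$ the uniform probability on the unit sphere,
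$$
\int f(R)\,dR=\int_0^\pi\!\!\int f(\mathcal R(\theta,u))\,du\,dm(\theta),\qquad dm=\frac{1-\cos\theta}{\pi}\,d\theta. \tag{2}
$$

For a function $f$ on $\mathbb{SO}(3)$ and an axis $u$, define
$$
\begin{aligned}
M_tf(E)&=\tfrac12\big(f(E\mathcal R(t,u))+f(E\mathcal R(-t,u))\big),\qquad S_tf=M_tf-f,\\
D_tf(E)&=\tfrac12\big(f(E\mathcal R(t,u))-f(E\mathcal R(-t,u))\big),\qquad X_uf=\partial_tD_tf|_{t=0}.
\end{aligned}\tag{3}
$$
Since $\mathcal R(\pi,u)=\mathcal R(-\pi,u)$, every smooth $f$ satisfies
$$
|S_tf|\le C\min(1,t^2),\qquad |D_tf|\le C|\sin t|. \tag{4}
$$

For $E=\mathcal R(\phi,n)$ with $0\le\phi\le\pi$, write
$$x=\cos(\phi/2),\qquad v=\|E\|_I=1-x^2,\qquad y=\sqrt v\,n^\top u.$$
Under $du$, the quantity $n^\top u$ is uniform on $[-1,1]$. Quaternion multiplication gives $1-\|E\mathcal R(t,u)\|_I=x_t^2$, where
$$
x_t=x\cos\tfrac t2-y\sin\tfrac t2,\qquad x_t^2-x_{-t}^2=-2xy\sin t. \tag{5}
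$$

The sampling period $h$ is always sufficiently small. Positive constants $c,C$ do not depend on $h$. The notation $A\asymp B$ means $cB\le A\le CB$, and $s^-=\max(-s,0)$.

## III. Problem Formulation in Stochastic Sense

Let the true attitude satisfy $\dot R=R[\Omega]_\times$, and put $R_k=R(kh)$. The reconstructed attitude is
$$
R_{y,k}=N_kR_k. \tag{6}
$$

**Assumption 1.** The rotations $N_k$ are independent and have a common smooth, strictly positive density $p$ that does not depend on $h$.

Appendix A verifies this for SVD reconstruction from vectors with unbiased isotropic Gaussian noise. Some results need more:

- The noise is *isotropic unimodal* if $p(N)=\varphi(1-\|N\|_I)$, where $\varphi$ is smooth and $\varphi'>0$ on $[0,1]$.
- The noise is *matrix Fisher* [15] if $p(N)\propto\exp\mathrm{Tr}\{F^\top N\}$ for some $F\in\mathbb R^{3\times3}$.

Except in Theorem 4, the gyro is exact, so that (6) is the only source of error. Consider the filter
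$$
\dot{\hat R}=\hat R[\Omega-W]_\times,\qquad W=g(\theta)u\quad\text{when } R_y^\top\hat R=\mathcal R(\theta,u),\ \ 0\le\theta<\pi. \tag{7}
$$

**Assumption 2.** For some $\alpha\ge-1$, one has $g(\pi-\xi)=\xi^{-\alpha}G(\xi)$, where $G\in\mathcal C^1[0,\pi]$, $G>0$ on $[0,\pi)$ and $G(\pi)=0$. Put $G_0=G(0)$.

The passive filter of [5] has $g\propto\sin\theta$ and $\alpha=-1$. The gradient of $\|\rho\|^2$ has $\alpha=3$. Without their adaptive terms, both filters of [8] reduce to (7) with
$$
g(\theta)=\frac{k_1}{\varepsilon}\Big(\sin\theta+2\tan\frac\theta2\Big),\qquad \alpha=1,\quad G_0=\frac{4k_1}{\varepsilon}. \tag{8}
$$

**Definition 1.** The filter is implemented *in Ito sense* if
$$\hat R_{k+1}=\hat R_k\exp(-h[W_k]_\times)\,R_k^\top R_{k+1},$$
where the increment $R_k^\top R_{k+1}$ is supplied by the gyro. It is implemented *in Stratonovich sense* if (7) is solved exactly with $R_y(t)=N_kR(t)$ on $[kh,(k+1)h)$.

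These names describe the treatment of the reconstruction noise. In [8] they describe the treatment of the gyro noise.

Define the error $E=\hat RR^\top$. It is conjugate to the error $\tilde R=R^\top\hat R$ used in [8], so $\|E\|_I=\|\tilde R\|_I$. Write $N_k=E\mathcal R(\theta,u)$, now with $u$ denoting this axis. Then (7) becomes $\dot E=g(\theta)E[u]_\times$, along which $u$ is constant and $\dot\theta=-g(\theta)$. Both implementations thus give the Markov chain
$$
E_{k+1}=E_k\mathcal R(r(\theta),u)\quad\text{when } N_k=E_k\mathcal R(\theta,u). \tag{9}
$$
In Ito sense, $r(\theta)=hg(\theta)$. In Stratonovich sense, $r(\theta)$ is the decrease over time $h$ of the solution of $\dot\theta=-g(\theta)$.

Let $P_h$ be the transition operator. Using (2) and pairing $u$ with $-u$ for each $\theta$ yields
$$
\begin{aligned}
P_hf-f&=\iint\big(f(E\mathcal R(r,u))-f(E)\big)\,p(E\mathcal R(\theta,u))\,du\,dm\\
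&=\iint\big(S_rf\,M_\theta p+D_rf\,D_\theta p\big)\,du\,dm.
\end{aligned}\tag{10}
$$
The two products will be called the noise term and the drift term. By (4), they are controlled by
$$
A_h=\int\min(1,r^2)\,dm,\qquad B_h=\int\min(1,r)\sin\theta\,dm. \tag{11}
$$

**Lemma 1.** Under Assumptions 1 and 2, the chain (9) has a unique stationary law $\mu_h$, and converges to it in total variation from every initial state.

**Proof:** The kernel dominates $\min p$ times the symmetric random walk whose step is $\mathcal R(r(\theta),u)$ under $du\,dm$. With positive probability, $0<r<\pi$. Given two such angles, the product of two steps is conjugation invariant, and by (5) its quaternion has a scalar part that is uniform on an interval. The product therefore has a density.

By symmetry, the four-step law dominates a multiple of Haar measure near $\mathbf I_3$. The group is compact and connected, so some convolution power dominates a multiple of Haar measure everywhere. Doeblin's theorem applies. ∎

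**Lemma 2.** Let Assumption 2 hold. For $\alpha>0$, put $\ell=h^{1/\alpha}$ in Ito sense and $\ell=h^{1/(1+\alpha)}$ in Stratonovich sense. Then
$$
A_h\asymp\begin{cases}h^2,&\alpha<\frac12,\\ h^2\log(1/h),&\alpha=\frac12,\\ h^2\ell^{1-2\alpha},&\alpha>\frac12,\end{cases}
\qquad
B_h\asymp\begin{cases}h,&\alpha<2,\\ h\log(1/h),&\alpha=2,\\ h\ell^{2-\alpha},&\alpha>2.\end{cases} \tag{12}
$$
Moreover,
$$
\int_{r>1}\big(1-\log\cos^2\tfrac r2\big)\,dm\le CA_h,\qquad \int\sin^2\tfrac r2\,dm\ge cA_h. \tag{13}
$$

**Proof:** If $\alpha\le0$, then $r\le Ch$ everywhere and $r\ge ch$ on $[\pi/3,2\pi/3]$, which proves all the claims.

Let $\alpha>0$, $\xi=\pi-\theta$ and $q=1+\alpha$. In Stratonovich sense, $d(\xi^q)/dt=qG(\xi)$, so
$$
r=(\xi^q+qh\bar G)^{1/q}-\xi, \tag{14}
$$
where $\bar G$ is the time average of $G$ along the trajectory. Hence $r\to0$ and $\bar G\to G(\xi)$ uniformly. In both senses it follows that $\min(1,r)\asymp h\max(\xi,\ell)^{-\alpha}$ for $\xi\le\pi/2$, while $r\le Ch$ elsewhere. Integration gives (12).

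Only the set $\{r>1\}$ needs attention in (13), and it is empty in Stratonovich sense. In Ito sense, $r>1/2$ implies $\xi\le C\ell$, and there $-\xi\,\partial_\xi\log r=\alpha+o(1)$. The law of $r$ under $m$ therefore has a density comparable to $\ell r^{-1-1/\alpha}$ on $(1/2,\infty)$. Since $\log\cos^2(r/2)$ is periodic and locally integrable, the first integral in (13) is at most $C\,m\{1/2<r\le1\}$. This implies both inequalities. ∎

The limit laws will depend on the noise density a half-turn away from the current error. Define
$$
a_u(E)=p(E\mathcal R(\pi,u)),\qquad \Phi_u=p\,a_u.
$$
In quaternion terms, the next lemma is a smooth form of Gleason's theorem on frame functions [16]. Its proof follows the harmonic analysis used there.

**Lemma 3.** A smooth positive density $p$ is matrix Fisher if and only if $X_u\Phi_u=0$ for every $u$.

**Proof:** One has $\mathbf I_3+\mathcal R(\pi,u)=2uu^\top$. A matrix Fisher density thus gives $\Phi_u(E)\propto\exp(2u^\top F^\top Eu)$, which is unchanged by $E\mapsto E\mathcal R(t,u)$.

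Conversely, suppose $X_u\Phi_u=0$ for all $u$. Then $\int\log\Phi_u(E\mathcal R(t,u))\,du$ does not depend on $t$. Let $\psi_j$ be the Peter–Weyl component of $\log p$ of degree $j$, and let $\chi_j(t)=\sum_{|l|\le j}e^{ilt}$ be the character. By Schur's lemma, the component of degree $j$ of this integral is
$$\frac{\chi_j(t)+\chi_j(t+\pi)}{2j+1}\,\psi_j .$$
The coefficient is nonconstant for $j\ge2$, so $\psi_j=0$ for these $j$. Hence $\log p$ is affine in the matrix entries. ∎

## IV. Sampled Complementary Filters on SO(3)

### A. Order of the Steady-State Error

**Theorem 1.** Consider the filter (7) under Assumptions 1 and 2, with isotropic unimodal noise. In either sense,
$$
\int\|E\|_I\,d\mu_h\asymp\frac{A_h}{A_h+B_h}. \tag{15}
$$
The resulting orders are listed in Table I. In particular, the error tends to zero exactly when $\alpha<1$ in Ito sense, and exactly when $\alpha\le2$ in Stratonovich sense.

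**Table I.** Order of the steady-state mean of $\|E\|_I$.

| Exponent | Ito sense | Stratonovich sense |
|---|---|---|
| $-1\le\alpha<1/2$ | $h$ | $h$ |
| $\alpha=1/2$ | $h\log(1/h)$ | $h\log(1/h)$ |
| $1/2<\alpha<1$ | $h^{(1-\alpha)/\alpha}$ | $h^{(2-\alpha)/(1+\alpha)}$ |
| $1\le\alpha<2$ | $1$ | $h^{(2-\alpha)/(1+\alpha)}$ |
| $\alpha=2$ | $1$ | $1/\log(1/h)$ |
| $\alpha>2$ | $1$ | $1$ |

**Proof:** *Lower bound.* From (5),
$$S_rv=(x^2-y^2)\sin^2(r/2),\qquad D_rv=xy\sin r,\qquad D_\theta p=-\varphi'\,xy\sin\theta,$$
with $\varphi'$ evaluated at an intermediate point. Since $x^2-y^2\ge1-2v$ and $x^2y^2\le v$, equations (10) and (13) give
$$P_hv-v\ge cA_h-C(A_h+B_h)v.$$
The left side has mean zero under $\mu_h$, which proves the lower bound.

*Upper bound.* Fix a small $\epsilon_0\le1/2$, to be chosen below. If $A_h\ge\epsilon_0B_h$, the bound follows from $v\le1$. Otherwise define
$$\Psi(s)=\int\min(1,r^2/s^2)\,dm.$$
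This function is continuous, with $\Psi(0+)=1$ and $\Psi(1)=A_h$. Choose $\delta\in(0,1)$ with $\Psi(\delta)=\epsilon_0B_h$.

Put $w_t=(\delta^2+x_t^2)^{1/2}$ and $w=w_0$, so that $|w_t-w|\le|t|/2$. Consider the potential function
$$f_\delta=\log w^2=\log(\delta^2+x^2),$$
which is, up to sign, a regularization of the barrier potential discussed in [7]. The constants in the next four estimates do not depend on $\epsilon_0$ or $\delta$.

*1) Large steps.* One has $w_t^2/w^2\ge\min(1,x_t^2/x^2)$. Outside trivial cases, $x_t/x=\cos(t/2)(1-b\,n^\top u)$ for some real $b$. Since $\sup_b\int_{-1}^1(\log|1-b\zeta|)^-d\zeta<\infty$,
$$
\int\big(f_\delta(E\mathcal R(t,u))-f_\delta(E)\big)^-du\le C-\log\cos^2\tfrac t2. \tag{16}
$$
By (13) and the first line of (10), steps with $r>1$ contribute at least $-CA_h$ to $P_hf_\delta-f_\delta$. For $r\le1$, use the second line of (10).

*2) Drift term.* By (5) and the mean value theorem,
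$$D_rf_\delta\,D_\theta p=\varphi'\,x^2y^2\sin r\sin\theta/\bar w^2\ge0,$$
where $\bar w$ lies between $w_r$ and $w_{-r}$. For $r\le\delta$, one has $\bar w\le2w$. Also $m\{r>\delta\}\le\Psi(\delta)\le B_h/2$ and $\int y^2du=v/3$. The drift term is therefore at least $cB_hv\,x^2/w^2$.

*3) Noise term.* For $r\le w$, Taylor's formula gives $|S_rf_\delta|\le Cr^2/w^2$. For $w<r\le1$, inequality (16) gives $\int(S_rf_\delta)^-du\le C$. The noise term is therefore at least $-C\Psi(w)$.

*4) Noise term for $x\le\delta/2$.* Put $x'=x\cos(r/2)$ and $y'=y\sin(r/2)$. Then
$$
w_r^2w_{-r}^2=(\delta^2+x'^2)^2+2y'^2(\delta^2-x'^2)+y'^4\ge w^4\cos^4\tfrac r2\,\Big(1+\frac{y'^2}{2\delta^2}\Big).
$$
Thus $S_rf_\delta\ge-Cr^2+\frac12\log(1+y'^2/(2\delta^2))$. Since $v\ge3/4$ here, the noise term is at least $c\Psi(\delta)-CA_h$.

Now use $\Psi(w)\le4A_h$ for $x\ge1/2$, and $\Psi(w)\le\epsilon_0B_h$ everywhere. The four estimates give
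$$
P_hf_\delta-f_\delta\ge-CA_h+\begin{cases}cB_hv,&x\ge1/2,\\ (c-C\epsilon_0)B_h,&\delta/2\le x\le1/2,\\ c\epsilon_0B_h,&x\le\delta/2.\end{cases}
$$
For a sufficiently small fixed $\epsilon_0$, the right side is at least $c'B_hv-CA_h$ with $c'>0$. Integration against $\mu_h$ proves (15). The table follows from (12). ∎

### B. Fast Sampling in Ito Sense

When the error does not vanish, the next question is its limiting law. Isotropy is not needed for this.

**Theorem 2.** Consider the filter (7) in Ito sense under Assumptions 1 and 2, with $\alpha\ge1$. As $h\to0$, the law $\mu_h$ converges weakly to a law $\mu_0$ with a smooth density. This law is unchanged when $g$ is multiplied by a positive constant. If $\alpha>1$, then
$$\mu_0(dE)=p(E)\,dE$$
if and only if the noise is matrix Fisher.

**Proof:** Put $\beta=1/\alpha$ and let $f$ be smooth. In the noise term of (10), substitute $\pi-\theta=(G_0h)^\beta s$. For fixed $s$, one has $r\to s^{-\alpha}$, $M_\theta p\to a_u$ and $dm/d\theta\to2/\pi$. By (4), the integrand is dominated by $C\min(1,s^{-2\alpha})$.

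If $\alpha>1$, the drift term is $O(B_h)=o(h^\beta)$. If $\alpha=1$, its integrand divided by $h$ is dominated by the bounded function $Cg(\theta)\sin\theta$. Hence $h^{-\beta}(P_hf-f)$ converges uniformly to
$$
\mathcal Lf=Yf+\frac{2\beta G_0^\beta}{\pi}\int a_u\int_0^\infty S_tf\,\frac{dt}{t^{1+\beta}}\,du, \tag{17}
$$
where $Y=0$ for $\alpha>1$, and
$$Yf=\iint g(\theta)\,D_\theta p\,X_uf\,du\,dm\qquad\text{for }\alpha=1.$$
The vector field $Y$ is smooth, because all derivatives of $D_\theta p$ with respect to $E$ are $O(\sin\theta)$.

Every weak limit point $\mu$ of $\mu_h$ therefore satisfies $\int\mathcal Lf\,d\mu=0$ for all smooth $f$. By Appendix B, at most one probability measure has this property, and it has a smooth density. Compactness gives convergence. The chain depends on $h$ and $g$ only through $hg$, so the scale of $g$ does not affect $\mu_0$.

Let $\alpha>1$. For matrix Fisher noise, Lemma 3 and invariance of Haar measure give
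$$\int p\,a_uS_tf\,dE=\int f\,S_t\Phi_u\,dE=0.$$
Thus $\int p\,\mathcal Lf\,dE=0$, and $\mu_0=p\,dE$.

The converse uses the symmetrization behind Boltzmann's H-theorem. Right multiplication by $\mathcal R(\pi,u)$ exchanges $p$ and $a_u$, preserves $\Phi_u$, and commutes with $S_t$. Writing $\Phi_u^t(E)=\Phi_u(E\mathcal R(t,u))$, one obtains
$$
\int\Phi_uS_t\log p\,dE=\frac12\int\Phi_uS_t\log\Phi_u\,dE=-\frac14\int(\Phi_u^t-\Phi_u)\log\frac{\Phi_u^t}{\Phi_u}\,dE\le0.
$$
If $\mu_0=p\,dE$, then $\int p\,\mathcal L\log p\,dE=0$. By continuity, $\Phi_u^t=\Phi_u$ for all $t$ and $u$, and Lemma 3 applies. ∎

The gain (8) lies exactly at the threshold, where the drift and the jumps in (17) both survive. To measure its floor, consider noise with a fraction $\eta$ of uniform outliers:
$$
p=\eta+(1-\eta)p_\kappa,\qquad p_\kappa(N)=Z^{-1}\exp\big(\kappa(1-\|N\|_I)\big). \tag{18}
$$
Here $p_\kappa$ is isotropic matrix Fisher, and Laplace's method gives $Z\asymp\kappa^{-3/2}e^\kappa$ as $\kappa\to\infty$. The value of $p$ at any half-turn is
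$$p_\pi=\eta+(1-\eta)/Z.$$

**Theorem 3.** Consider the filter (7) in Ito sense, with the gain (8) and the noise (18). As $\kappa\to\infty$ and $\eta\to0$, at any relative rate and with $\eta=0$ allowed,
$$
\int\|E\|_I\,d\mu_0=\big(2-\sqrt2+o(1)\big)\,p_\pi. \tag{19}
$$

**Proof:** By Theorem 2, we may take $k_1/\varepsilon=1$. Denote means under $\mu_0$ by $\langle\cdot\rangle$. Constants in this proof do not depend on $\kappa$ or $\eta$. One has
$$a_u=\eta+(1-\eta)Z^{-1}e^{\kappa y^2}\ge p_\pi.$$
Put $\bar a=\int a_u\,du$.

The jump part of $\mathcal Lf_\delta$ can be evaluated exactly. By (5), $\delta^2+x_t^2=b^2|1+\lambda e^{i(t-t_0)}|^2$ for some $t_0$, where
$$b(1-\lambda)=\delta,\qquad b(1+\lambda)=(\delta^2+x^2+y^2)^{1/2}.$$
The operator $\frac8\pi\int_0^\infty S_t\,t^{-2}dt$ multiplies the $j$th Fourier mode along the circle by $-4|j|$. Expanding the logarithm, its value on $f_\delta$ is
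$$-8\,\mathrm{Re}\frac{\lambda e^{-it_0}}{1+\lambda e^{-it_0}}=4\Big(\frac{1-\lambda^2}{|1+\lambda e^{-it_0}|^2}-1\Big).$$
Therefore, for every $\delta>0$,
$$
\mathcal Lf_\delta=\frac{Y(x^2)}{\delta^2+x^2}+4\int a_u\Big(\frac{\delta\sqrt{\delta^2+x^2+y^2}}{\delta^2+x^2}-1\Big)du. \tag{20}
$$

Since $X_u(x^2)=-xy$ and $D_\theta p$ have the same sign, $Y(x^2)\ge0$. Appendix C shows that
$$
Y(x^2)=2(1-\eta)v\big(1+m_\kappa x^2+e(x)\big),\qquad m_\kappa\to1,\quad |e(x)|\le\frac{C}{\sqrt{1+\kappa x^2}}. \tag{21}
$$

First fix $\delta\le1/16$. On $\{x\le\delta\}$, the fraction inside the integral in (20) is at least $|y|/(2\delta)$. Since $a_u$ increases with $|y|$, Chebyshev's integral inequality gives $\int a_u|y|\,du\ge\bar a\sqrt v/2\ge\bar a/4$ on this set. Thus $\langle\mathcal Lf_\delta\rangle=0$ implies
$$\langle\bar a\,\mathbf 1_{x\le\delta}\rangle\le8\delta\langle\bar a\rangle.$$
On $\{x>\delta\}$, one has $\bar a-p_\pi\le Z^{-1}\kappa e^{\kappa(1-\delta^2)}v=o(1)\,v$. Together these give $\langle\bar a\rangle-p_\pi\le16\delta p_\pi+o(\langle v\rangle)$. As $\delta$ is arbitrary,
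$$
\langle\bar a\rangle-p_\pi=o(p_\pi+\langle v\rangle). \tag{22}
$$

Next fix $T>0$. On $\{\kappa x^2\le T\}$,
$$\bar a\ge(1-\eta)Z^{-1}\int_0^1\zeta e^{\kappa v\zeta^2}d\zeta\ge c_T\sqrt\kappa.$$
Hence $\langle v|e|\rangle\le CT^{-1/2}\langle v\rangle+C_T\kappa^{-1/2}\langle\bar a\rangle$. As $T$ is arbitrary, (22) gives $\langle v|e|\rangle=o(p_\pi+\langle v\rangle)$.

Finally take $\delta=1$ in (20). The expression in parentheses is $2^{-1/2}-1+O(v)$, and $p_\pi\to0$. The preceding estimates yield
$$0=2\langle v\rangle-4(1-2^{-1/2})p_\pi+o(p_\pi+\langle v\rangle),$$
which is (19). ∎

It remains to see whether adaptation removes the floor. Let $\Upsilon$ and $\rho$ be the vectors in (1) evaluated at $\tilde R_y=R_y^\top\hat R$, and let $\mathbf 1=[1,1,1]^\top$. The two filters of [8] are the cases $\iota=0$ and $\iota=1$ of
$$
\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b-W]_\times,\\
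\dot{\hat b}&=\gamma_1\|\tilde R_y\|_I\Upsilon-\gamma_1k_b\hat b,\\
\dot{\hat\sigma}&=\gamma_2\|\tilde R_y\|_I\big(k_1\|\Upsilon\|^2\mathbf 1+\iota\,\mathrm{diag}(\rho)\Upsilon\big)-\gamma_2k_\sigma\hat\sigma,\\
W&=\tfrac{k_1}{\varepsilon}(\Upsilon+2\rho)+k_2(\mathbf 1^\top\hat\sigma)\Upsilon+\iota\,\mathrm{diag}(\hat\sigma)\rho.
\end{aligned}\tag{23}
$$
Advance $\hat b$ and $\hat\sigma$ by Euler's rule, and the attitude estimate by
$$\hat R_{k+1}=\hat R_k\exp\big(h[\Omega_{m,k}-\hat b_k-W_k]_\times\big).$$

**Theorem 4.** Consider either discretized filter (23), with any fixed positive design parameters and fixed initial estimates such that $\hat\sigma_0\ge0$. Assume the following for some $K$ independent of $h$ and $k$.

1. The motion is deterministic, with $R_{k+1}=R_k\exp(h[\Omega_k]_\times)$ and $\|\Omega_k\|\le K$.
2. The gyro gives $\Omega_{m,k}=\Omega_k+b+\omega_k$, with $b$ constant, $\mathbb E[\omega_k]=0$ and $\mathbb E\|\omega_k\|^2\le K/h$.
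3. All the $\omega_k$ and $R_{y,k}$ are independent. The density of $R_{y,k}$ is at least $1/K$ and has $\mathcal C^1$ norm at most $K$.

Then there is $c>0$ such that, for all small $h$ and all $k$,
$$\mathbb E\|\tilde R_k\|_I\ge c\min(kh,1).$$

The hypotheses include an exact gyro with isotropic unimodal noise, for which the passive filter has error of order $h$. By Appendix A, they also include the sensor model simulated in [8].

**Proof:** The inputs to the equations for $\hat b$ and $\hat\sigma$ are bounded, and the input for $\hat\sigma$ is nonnegative. For small $h$, both estimates therefore stay uniformly bounded, and $\hat\sigma_k\ge0$.

Condition on the past. Write $\tilde R_{y,k}=\mathcal R(\pi-\xi,u)$, and put
$$z=hW_k,\qquad z'=h(\Omega_{m,k}-\hat b_k),\qquad U=\exp([z'-z]_\times)\exp(-h[\Omega_k]_\times).$$
The vector $z$ is odd in $u$ and satisfies $\|z\|\le Ch/\xi$. The vector $z'$ is independent of $z$, and $\|\mathbb Ez'\|+\mathbb E\|z'\|^2\le Ch$.

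As $\xi\to0$, one has uniformly
$$\xi W_k\to\big(4k_1\varepsilon^{-1}\mathbf I_3+2\iota\,\mathrm{diag}(\hat\sigma_k)\big)u,$$
and the norm of this limit is bounded above and away from zero. The event $\{2\le\|z\|\le3,\ \|z'\|\le0.1\}$ thus has probability at least $ch$. On it, $U$ rotates by more than $\pi/2$. Hence $\mathbb E\|U\|_I\ge c_1h$.

The first two derivatives of $z\mapsto\exp([z]_\times)$ are bounded on $\mathbb R^3$, by Duhamel's formula. Taylor expansion in $z'$ gives $\mathbb EU=\mathbb E\exp(-[z]_\times)+O(h)$. Pairing $u$ with $-u$, as in (10), then gives
$$
\|\mathbb EU-\mathbf I_3\|_F\le Ch+C\int_0^\pi\Big(\min\Big(1,\frac{h^2}{\xi^2}\Big)+\frac h\xi\,\xi\Big)d\xi\le Ch,
$$
where $\|\cdot\|_F$ is the Frobenius norm.

By cyclicity of the trace,
$$\|\tilde R_{k+1}\|_I-\|\tilde R_k\|_I=\|U\|_I+\tfrac14\mathrm{Tr}\{(\tilde R_k-\mathbf I_3)(\mathbf I_3-U)\}.$$
Also $\|\tilde R_k-\mathbf I_3\|_F^2=8\|\tilde R_k\|_I$. By Jensen's inequality, the unconditional means $e_k=\mathbb E\|\tilde R_k\|_I$ satisfy
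$$e_{k+1}\ge e_k+h(c_1-C_1\sqrt{e_k}).$$

Put $e_*=(c_1/(2C_1))^2$. If $e_k\le e_*$, the mean increases by at least $c_1h/2$. Otherwise $e_{k+1}\ge e_*-C_1h\ge e_*/2$. Induction gives $e_k\ge\frac12\min(c_1kh,e_*)$. ∎

### C. Fast Sampling in Stratonovich Sense

Under exact integration, the estimate never overshoots the measurement and all steps tend to zero uniformly. For $\alpha>2$ a floor appears nevertheless, and the limiting operator is a diffusion.

**Theorem 5.** Consider the filter (7) in Stratonovich sense under Assumptions 1 and 2, with $\alpha>2$. As $h\to0$, the law $\mu_h$ converges weakly to a law $\mu_0$ with a smooth density, which depends only on $p$ and $\alpha$. Let
$$
\nu=\frac{2\cos(\pi/(1+\alpha))}{2\cos(\pi/(1+\alpha))-1}. \tag{24}
$$
The density of $\mu_0$ is proportional to $p^\nu$ if and only if the noise is matrix Fisher. In that case, noise with parameter $F$ gives a matrix Fisher error with parameter $\nu F$.

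**Proof:** Put $q=1+\alpha>3$ and $\ell_0=(qG_0h)^{1/q}$, and substitute $\pi-\theta=\ell_0s$ in (10). By (14),
$$r/\ell_0\to\varrho(s)=(1+s^q)^{1/q}-s,\qquad r/\ell_0\le C\min(1,s^{-\alpha}).$$
The integrals $I_1=\int_0^\infty s\varrho\,ds$ and $I_2=\int_0^\infty\varrho^2ds$ are finite. For smooth $f$,
$$S_rf=\tfrac12r^2X_u^2f+O(r^4),\qquad D_rf=rX_uf+O(r^3),\qquad D_{\pi-\xi}p=-\xi X_ua_u+O(\xi^3).$$
Define $\nu=1+2I_1/I_2$ for now. By dominated convergence, $\pi I_2^{-1}\ell_0^{-3}(P_hf-f)$ tends uniformly to
$$
\mathcal Lf=\int\big(a_uX_u^2f-(\nu-1)X_ua_u\,X_uf\big)du=\int a_u^\nu X_u\big(a_u^{1-\nu}X_uf\big)du. \tag{25}
$$
This operator is elliptic, because $a_u>0$. Convergence of $\mu_h$ follows from Appendix B as before.

Integration by parts gives
$$
\int p^\nu\mathcal Lf\,dE=-\iint X_u(\Phi_u^\nu)\,a_u^{1-\nu}X_uf\,dE\,du.
$$
For matrix Fisher noise this vanishes by Lemma 3, so $\mu_0\propto p^\nu$.

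Conversely, take $f=p^{1-\nu}/(1-\nu)$. By the half-turn symmetry used in Theorem 2, the right side equals
$$
-\nu\iint X_u\Phi_u\,X_u\log p\,dE\,du=-\frac\nu2\iint\frac{(X_u\Phi_u)^2}{\Phi_u}\,dE\,du.
$$
If $\mu_0\propto p^\nu$, this is zero, and Lemma 3 shows that $p$ is matrix Fisher.

It remains to evaluate $\nu$. For $j=1,2$, the substitution $t=s^{-q}$ and integration by parts give
$$
\begin{aligned}
J_j&:=\int_0^\infty s^{2-j}\big((1+s^q)^{j/q}-s^j\big)ds=\frac j{3q}\int_0^\infty t^{-3/q}(1+t)^{j/q-1}dt\\
&=\frac j{3q}\,\frac{\Gamma(1-3/q)\,\Gamma((3-j)/q)}{\Gamma(1-j/q)}.
\end{aligned}
$$
Euler's reflection formula yields
$$\frac{J_1}{J_2}=\frac{\sin(\pi/q)}{2\sin(2\pi/q)}=\frac1{4\cos(\pi/q)}.$$
Since $I_1=J_1$ and $I_2=J_2-2J_1$, one has $\nu=J_2/(J_2-2J_1)$, which is (24). ∎

### D. Sampled Attitude Filters: Ito vs Stratonovich

One purpose of a singular gain is to keep the Rodrigues error vector finite under gyro noise. Suppose that $R_y=R$ and that (7) is driven by isotropic Stratonovich white gyro noise of intensity $\sigma>0$. The error angle then has generator
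$$\tfrac\sigma2\partial_\theta^2+\big(\tfrac\sigma2\cot\tfrac\theta2-g(\theta)\big)\partial_\theta.$$
Near $\pi$, its scale density is comparable to $\exp(\frac2\sigma\int^\theta g)$. By Feller's test [17, Sec. 5.5], the half-turn is inaccessible exactly when $\alpha>1$, or $\alpha=1$ and $2G_0\ge\sigma$. Call such a gain a barrier.

For isotropic unimodal reconstruction noise, the features of the implementation in Ito sense are:

1. No barrier gain satisfying Assumption 2 averages out the noise.
2. The gain (8) leaves a floor that does not depend on $k_1/\varepsilon$.
3. For $\alpha>1$ and matrix Fisher noise, the limiting error law is that of one sample.

The corresponding features in Stratonovich sense are:

1. Every gain with $1<\alpha\le2$ is a barrier and also averages out the noise.
2. The gain (8) gives an error of order $\sqrt h$, compared with $h$ for a bounded gain.
3. For $\alpha>2$ and matrix Fisher noise, the concentration improves only by the factor $\nu$.

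## V. Examples

The figures in this section are evaluations of the formulas above.

**Outliers.** Consider the gain (8) in Ito sense with the noise (18). Let $\eta\to0$ and $\kappa\eta\to\infty$, so that outliers dominate. A raw measurement then has mean error $\mathbb E\|N\|_I\sim3\eta/4$. By Theorem 3, the filter retains the fraction
$$\tfrac43(2-\sqrt2)\approx0.78$$
of this error in the fast-sampling limit, for every value of $k_1/\varepsilon$. At $\eta=0.01$, the leading term of (19) is $5.9\times10^{-3}$, the distance $\|\cdot\|_I$ of a rotation by $8.8^\circ$. For the same noise, the error of the passive filter tends to zero like $h$.

**No outliers.** For $\eta=0$, the floor is of order $\kappa^{3/2}e^{-\kappa}$. With accurate, light-tailed sensors it is positive but far too small to be seen in a short simulation.

**Steeper gains.** The correction $W\propto(1+\|\rho\|^2)\rho$ is the gradient of the squared Rodrigues error and has $\alpha=3$. Under matrix Fisher noise with parameter $F$, its limiting error has parameter $F$ in Ito sense and $(2+\sqrt2)F$ in Stratonovich sense. For concentrated noise, an unlimited number of samples is thus worth one sample in the first case and about $3.41$ in the second. In general, $\nu$ decreases from infinity to $2$ as $\alpha$ increases from $2$ to infinity.

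## VI. Conclusion

Under independent reconstruction noise with a smooth positive density, the growth of the correction at a half-turn decides whether faster sampling helps. For non-adaptive filters with an exact gyro and isotropic unimodal noise, the critical exponent is one for the explicit update and two for exact integration. Above these exponents, the limit law is explicit for matrix Fisher noise, and its form characterizes that family.

The filters of [8] lie at the first threshold, and their explicit discretization has a floor for every fixed tuning. In the setting of Theorem 1, the floor is removed by integrating the correction exactly, or by bounding the gain as in [7].

## Appendix A: The Density of the Reconstructed Attitude

Collect the measured body-frame vectors in a matrix $V\in\mathbb R^{3\times n}$ with a nondegenerate Gaussian density $p_V$. Suppose that at least two reference vectors are non-collinear. The SVD reconstruction $R_y=T(V)$, with or without normalization and an added cross product, is defined almost everywhere. It satisfies $T(O^\top V)=T(V)O$ for $O\in\mathbb{SO}(3)$.

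In $\int f(T(V))p_V(V)\,dV$, replace $V$ by $O^\top V$, average over $O$, and put $Q=T(V)O$. This shows that $R_y$ has the density
$$p_y(Q)=\int p_V\big(Q^\top T(V)V\big)\,dV.$$
Since $\|Q^\top T(V)V\|_F=\|V\|_F$, Gaussian decay permits differentiation under the integral. Thus $p_y$ is smooth and positive. Its lower bound and derivative bounds are uniform when the covariance is fixed and the mean is bounded. This gives the density condition of Theorem 4, including for biased vectors.

If the columns are independent, with means $R^\top\mathrm v_i^{\mathcal I}$ and covariances $s_i^2\mathbf I_3$, the integrand depends on $Q$ and $R$ only through $QR^\top$. Independent samples then satisfy Assumption 1.

## Appendix B: Uniqueness of the Limit Law

Let $\mathcal L$ be (17) or (25). We show that the distributional solutions of $\mathcal L^*\mu=0$ are smooth and form a one-dimensional space.

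The following standard facts are used [18, Chs. 18–19]. An elliptic pseudodifferential operator of order $d$ on a compact manifold is Fredholm from the Sobolev space $H^{s+d}$ to $H^s$. Its index is unchanged by compact perturbations and by homotopies of elliptic principal symbols. A distribution that it maps into $H^s$ belongs to $H^{s+d}$.

In (17), insert a smooth cutoff $\chi(t)$ that equals one near zero and vanishes for $t\ge1$. The remainder is an integral, against a finite measure, of translations followed by smooth multipliers. It and its adjoint are bounded on every $H^s$. Since $a_u=a_{-u}$, the part near zero is a positive multiple of
$$
\mathrm{p.v.}\int_{\mathbb R^3}\big(f(E\exp[z]_\times)-f(E)\big)\,\frac{a_{z/\|z\|}(E)\,\chi(\|z\|)}{\|z\|^{3+\beta}}\,dz.
$$
Its kernel is smooth away from $z=0$, and even and homogeneous near $z=0$. Taking the Fourier transform in $z$ shows that it is a classical pseudodifferential operator of order $\beta$, with principal symbol
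$$-c\int a_u(E)\,|u^\top\zeta|^\beta\,du<0\qquad(\zeta\ne0).$$

The field $Y$ is present only for $\beta=1$, and it adds a purely imaginary term. The principal symbol therefore has negative real part. The same holds for (25), which has order two.

In each case, with $d$ the order, a straight line of elliptic symbols joins the principal symbol to that of the invertible operator $-(1-\Delta)^{d/2}$. Hence $\mathcal L$ has index zero. Repeated use of elliptic regularity shows that the kernels of $\mathcal L$ and $\mathcal L^*$ consist of smooth functions.

Suppose $\mathcal Lf=0$. For (17), evaluate at a maximum point $E$ of $f$. There $Yf=0$ and $S_tf\le0$, so $S_tf(E)=0$ for all $t$ and $u$. Every rotation has the form $E\mathcal R(t,u)$, so $f$ is constant. For (25), the strong maximum principle gives the same conclusion. Thus $\dim\ker\mathcal L^*=\dim\ker\mathcal L=1$.

## Appendix C: Proof of (21)

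The uniform part of (18) contributes nothing to $D_\theta p$. It therefore suffices to take $\eta=0$ and multiply the result by $1-\eta$. By continuity, we may assume $0<x<1$.

*The term $\sin\theta$.* Conjugation invariance gives $\mathbb E[N]=m_\kappa\mathbf I_3$, and $m_\kappa\to1$ as $\kappa\to\infty$. This part of the gain contributes
$$-x\sqrt v\,n^\top\mathbb E[\Upsilon_a(E^\top N)]=2m_\kappa vx^2.$$

*The term $2\tan(\theta/2)$.* Put
$$\big(\cos\tfrac\theta2,\ n^\top u\,\sin\tfrac\theta2\big)=\sqrt\lambda\,(\cos\psi,\sin\psi).$$
The measure $du\,dm$ becomes $\pi^{-1}d\lambda\,d\psi$ on $(0,1)\times(-\pi/2,\pi/2)$, and $x_{\pm\theta}=\sqrt\lambda\cos(\psi\pm\phi/2)$. Define
$$k(s)=\frac1{\pi Z}\int_0^1e^{\kappa\lambda(1-s)}d\lambda,\qquad\text{so that}\quad\int_{-\pi/2}^{\pi/2}k(\sin^2\psi)\,d\psi=1.$$
The contribution to $Y(x^2)$ is
$$
x\sqrt v\int\tan\psi\,\Big[k\big(\sin^2(\psi-\tfrac\phi2)\big)-k\big(\sin^2(\psi+\tfrac\phi2)\big)\Big]d\psi
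=2vx^2\ \mathrm{p.v.}\!\int\frac{k(\sin^2\psi)}{x^2-\sin^2\psi}\,d\psi.
$$
Here we used periodicity and the identity
$$\tan(\psi+\tfrac\phi2)-\tan(\psi-\tfrac\phi2)=\frac{\sin\phi}{x^2-\sin^2\psi}.$$

The same calculation with $k$ constant gives $\mathrm{p.v.}\int(x^2-\sin^2\psi)^{-1}d\psi=0$. With $H(s)=sk(s)$, the contribution is therefore $2v(1+e(x))$, where
$$e(x)=\int_{-\pi/2}^{\pi/2}\frac{H(\sin^2\psi)-H(x^2)}{x^2-\sin^2\psi}\,d\psi.$$

Replacing $1-s$ by $1-s/2$ in the definition of $k$ gives $k(s)\le C\sqrt\kappa\,e^{-\kappa s/2}$ on $[0,1]$. Since $|k'|\le\kappa k$, it follows that $|H'(s)|\le C\sqrt\kappa\,e^{-\kappa s/4}$. The average of $e^{-\kappa s/4}$ over any interval $[s_1,s_2]\subset[0,1]$ is at most $C/(1+\kappa s_2)$. Hence
$$|e(x)|\le\int_{-\pi/2}^{\pi/2}\frac{C\sqrt\kappa\,d\psi}{1+\kappa x^2+\kappa\sin^2\psi}\le\frac C{\sqrt{1+\kappa x^2}}.$$
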